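# The Limits of Price Discrimination in Dominant-Strategy Auctions: The Surplus Triangle for Independent Continuous Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mediator who knows the values of $n$ competing buyers sends a public signal. The seller of a single item then runs a profit-maximizing auction, subject to dominant-strategy incentive compatibility and ex post individual rationality. We prove that if values are bounded, independent and have densities, and the cost is known, then the closure of the achievable welfare outcomes is the whole triangle that Bergemann, Brooks and Morris (2015) found for one buyer. The result needs neither symmetry nor regularity, and holds however the seller breaks ties.

Under the same assumptions on values, we also treat a Bayesian seller, whose cost is private. One signal almost eliminates misallocation among buyers while leaving the profit of every seller type almost unchanged. For i.i.d. buyers with monotone hazard rate and a cost with a log-concave distribution function (both with continuous positive densities), we determine the Pareto frontier. For correlated densities and zero cost, we characterize the efficient outcomes that can be approached. Examples show that either correlation or atoms can break the triangle.

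**JEL Classification:** D44, D82, D83.

**Keywords:** Price discrimination, Optimal auctions, Bayesian persuasion, Extremal markets.

## 1 Introduction

A seller *price discriminates* when she adapts her terms of sale to information about her buyers. Any resulting outcome obeys three constraints. The seller earns at least her profit without information, buyer surplus is nonnegative, and the two together cannot exceed the efficient welfare. For one buyer, Bergemann, Brooks and Morris (2015), henceforth BBM, showed that there are no other constraints: every point of this triangle arises from some segmentation of the market.

Competition adds a second source of inefficiency. Suppose two buyers have independent values, uniform on $[0,1]$ and $[0,1/2]$, and the cost is $0$. The optimal auction of Myerson (1981) sometimes withholds the item, and sometimes gives it to the buyer who values it less. The seller earns $31/96$ and the buyers earn $13/96$, out of an efficient welfare of $52/96$. To give the buyers $21/96$, a segmentation must undo both distortions while being worthless to the seller.

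**The model: from one buyer to competing buyers.** We ask which outcomes a public signal can induce when the seller responds with an optimal auction. The signal may correlate the values. The seller may use any randomized auction that is dominant-strategy incentive compatible and ex post individually rational, the usual class for correlated values (Dobzinski, Fu and Kleinberg, 2011). Her cost may be known or, as in Deng, Li, Tang and Zhang (2026), private.

Earlier evidence was negative. Alijani, Banerjee, Munagala and Wang (2022) introduced the multi-buyer question, for discrete independent values and interim individual rationality. They found instances where buyers can get only about half of the surplus that the triangle allows. Their signals guarantee a constant fraction of it for i.i.d. regular buyers, and an $\Omega(1/(n\log n))$ fraction in general. Under ex post individual rationality these guarantees still hold, and their impossibility result applies to signals that keep values independent.

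### 1.1 Results and Techniques

**The BBM characterization survives competition.** Our main result concerns continuous values and unrestricted signals.

**Theorem** (Informal version of Theorem 1). *Suppose values are bounded, independent and have densities, and the cost is known. Every point of the triangle can be approximated arbitrarily well, whichever optimal auctions the seller chooses. Every interior point is achieved exactly for some such choice.*

In the example, buyers can therefore get arbitrarily close to $21/96$.

**Rivals as a cost.** Deng et al. (2026) decompose a market into extremal markets that are equal-surplus for different costs on different pieces. Their costs are the seller's types. Our starting point is that a buyer's rivals also supply a cost, namely the virtual value the seller forgoes by serving him.

Fix the other buyers' values. We segment the resulting one-buyer market so that, whenever this buyer has the highest value, his virtual value rises to the largest one in Myerson's auction. Serving him is then optimal. Profit does not rise, because the largest virtual value has not changed.

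**One public signal for all buyers.** These one-buyer segmentations cannot simply be announced together. The label of buyer $j$ depends on buyer $i$'s value, so it would disturb the market designed for $i$. We therefore encrypt each label, using a key assembled from low-order digits of *all the other* buyers' values.

A dominant-strategy auction prices each buyer using only the other reports. Those reports decrypt his own label and no other. The main technical step is to show that no auction gains appreciably from the fine structure of this signal, although the buyers share one item (Lemma 5).

**A Bayesian seller.** The construction handles all costs at once.

**Theorem** (Informal version of Theorems 2 and 3). *Under the same assumptions on values, one segmentation makes the loss from misallocation arbitrarily small for every cost, while raising each type's profit arbitrarily little. Suppose further that buyers are i.i.d. with monotone hazard rate and the cost has a log-concave distribution function, both with continuous positive densities. Then the Pareto frontier is obtained by capping Myerson's reserve price at a Baron–Myerson virtual cost.*

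**The role of the assumptions.** For any joint density and zero cost, Theorem 4 gives a necessary and sufficient condition for the triangle. Proposition 3 shows that the triangle fails for some correlated densities, and for some independent priors with atoms.

Our signals require the mediator to know values precisely. We make no claim under interim individual rationality, where the seller could exploit correlation through side bets (Crémer and McLean, 1988). We also leave open the full region for a Bayesian seller with asymmetric buyers.

### 1.2 Further Related Work

For one buyer and finitely many values and costs, Deng et al. (2026) describe all achievable outcomes by a polynomial-size linear program. Bergemann, Heumann and Wang (2026) study one buyer and many qualities. They describe by a majorization condition the virtual values that can be made common to all segments. Our Lemma 3 is a discrete form of that idea, and Theorem 3 is a multi-buyer counterpart of their solution under log-concavity.

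The closest precedent for our signal is due to Kuwahara and Mikami (2026). They publish the sum modulo one of keys computed from independent values, so that a buyer's key can be recovered from the other values. In their construction, it is then optimal to offer each buyer a posted price. Here the buyers compete for one item, and the signal must also control who receives it. Encryption appears elsewhere in information design as well (Krähmer, 2020; Babichenko et al., 2022; see also arXiv:2612.43542). The necessity part of Theorem 4 uses the marginal profit contributions of Papadimitriou and Pierrakos (2011).

## 2 Preliminary

There are $n\ge2$ buyers. The value profile $v\in V=[0,1)^n$ has a density $f$. The seller pays a cost $c\in[0,1]$, independent of $v$, if she sells. Let $Y=\max_i v_i$. Let $e$ be the rule that gives the item to the highest buyer, breaking ties by least index.

**Auctions.** An *auction* is a Borel map $\xi:V\to[0,1]^n$ such that $\sum_i\xi_i\le1$ and each $\xi_i$ is nondecreasing in $v_i$. Buyer $i$ receives utility $\int_0^{v_i}\xi_i(t,v_{-i})\,dt$. By Myerson (1981), these are the dominant-strategy, ex post individually rational mechanisms, up to rebates that a profit maximizer would not pay.

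For fixed $v_{-i}$, the left-continuous version of $\xi_i$ is $\Pr[P<v_i]$ for a random price $P\in[0,1]$. Price $1$ means no sale. Raising prices preserves feasibility.

**Segmentations and surplus.** A *segmentation* is a finite-valued random signal $M$, drawn given $v$. It splits the density as $f=\sum_M f_M$. A *response* $x=(x^M)$ specifies an auction for each signal. Writing $x_i$ for $x_i^M(v)$, define social welfare, buyer surplus and seller surplus by
$$
\mathsf{SW}(x,c)=\mathbb E\sum_i(v_i-c)x_i,\qquad
\mathsf{BS}(x)=\mathbb E\sum_i\int_0^{v_i}x_i^M(t,v_{-i})\,dt,\qquad
\mathsf{SS}=\mathsf{SW}-\mathsf{BS}.
$$
A response is *$c$-optimal* if it maximizes $\mathsf{SS}(\cdot,c)$. Denote the maximum by $\Pi(c)$, and by $\Pi^*(c)$ when there is no signal. With $W^*(c)=\mathbb E(Y-c)^+$, the *surplus triangle* is
$$
\mathcal T(c)=\{(S,B):\ S\ge\Pi^*(c),\ B\ge0,\ S+B\le W^*(c)\}.
$$

Let $\mathcal A(c)$ be the set of pairs $(\mathsf{SS},\mathsf{BS})$ given by a segmentation and a $c$-optimal response. A pair is *enforceable* at cost $c$ if, for each $\varepsilon>0$, some segmentation puts the outcome of **every** $c$-optimal response within $\varepsilon$ of it.

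**Lemma 1.** *Optimal responses exist, and $\mathcal A(c)\subseteq\mathcal T(c)$. Both $\mathcal A(c)$ and the set of enforceable pairs are convex.*

**Independent values.** Let $r_i(c)$ be the largest maximizer of $(p-c)\Pr[v_i\ge p]$ over $p\in[0,1]$. Define
$$
\rho_i(t)=\operatorname{Leb}\{c\in[0,1]:r_i(c)\le t\},\qquad \psi^*(v)=\max_i\rho_i(v_i).
$$
The function $\rho_i$ is the positive part of the ironed virtual value. We use Myerson's theorem in the following form.

**Lemma 2.** *Suppose values are independent. Each $\rho_i$ is nondecreasing, and for all $t\in[0,1)$ we have $0\le\rho_i(t)\le t$ and $\mathbb E[(\rho_i(v_i)-t)\mathbf 1\{v_i\ge t\}]\ge0$. Moreover, $\Pi^*(c)=\mathbb E(\psi^*-c)^+$.*

## 3 Extremal Markets for Value-Dependent Costs

This section gives two decompositions of a one-buyer market. Fix an integer $K\ge2$, let $h=1/K$, and let $A=\{0,h,\dots,1-h\}$. A *market* is a function $m:A\to\mathbb R_+$, with tail $F(t)=\sum_{a\ge t}m(a)$. We write $F_s$ for the tail of a market $m_s$.

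**Definition 1** (Covering). A function $\varphi:A\to\mathbb R$ *covers* $m$ if $\sum_{a\ge t}(\varphi(a)-t)m(a)\ge0$ for every $t\in A$.

The first decomposition makes a covering function the virtual value in every segment, up to rounding.

**Lemma 3** (Prescribed Virtual Values). *Suppose $\varphi$ covers $m$ and $\varphi(a)\le a+h$ for all $a$. Then $m$ is a sum of at most $K$ markets $m_s$, each covered by $\varphi$, such that*
$$
\sum_{a\ge t}(\varphi(a)-t)m_s(a)\le hF_s(t)\qquad\text{for all }t\in\operatorname{supp}m_s. \tag{1}
$$

Apart from the error term, consecutive support points $t<t'$ of $m_s$ are equally profitable at cost $\varphi(t)$. For monotone $\varphi$, this is the form of the extremal markets of Deng et al. (2026).

The second decomposition is BBM's greedy one. We need the additional fact that it remains worthless to the seller under any price floor.

**Lemma 4** (Price Floors). *For each $b\in\mathbb R$, every market $m$ is a sum of at most $K$ markets $m_s$ with the following properties, where prices range over $A$.*

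1. *If $t\le \bar t:=\max\operatorname{supp}m_s$, then $(t-b)F_s(t)\le(\bar t-b)F_s(\bar t)$.*
2. *For every $t$, $\ \sum_s\max_{p\ge t}(p-b)^+F_s(p)=\max_{p\ge t}(p-b)^+F(p)$.*

## 4 Decoupling the Buyers by a Public Signal

We now combine one-buyer decompositions into a single signal. Let $a=a(v)\in A^n$ be $v$ rounded down to the grid, and let $\mu(a)$ be the probability of the corresponding cell. A *line* is a pair $(i,a_{-i})$, and its market is $m(t)=\mu(t,a_{-i})$.

### 4.1 Line Segmentations and Decoupled Auctions

**Definition 2** (Line Segmentations). A *line segmentation* writes the market of each line as $m=\sum_{s\in\mathbb Z_K}m_s$, allowing zero terms. Given $v$, buyer $i$ receives the *label* $s_i=s$ with probability $m_s(a_i)/m(a_i)$, using the line $(i,a_{-i})$. Labels are drawn independently across buyers. They are $0$ if $\mu(a)=0$.

**Definition 3** (Decoupled Auctions). A *decoupled auction* consists of functions $y_i(a,s_i)\in[0,1]$, nondecreasing in $a_i$, such that
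$$
\sum_i y_i(a,s_i)\le1\qquad\text{for all }a\in A^n\text{ and all }s\in\mathbb Z_K^n. \tag{2}
$$
Its surpluses are
$$
\mathsf{SW}(y,c)=\mathbb E\sum_i(a_i-c)y_i,\qquad
\mathsf{BS}(y)=\mathbb E\sum_i h\sum_{t<a_i}y_i(t,a_{-i},s_i),\qquad \mathsf{SS}=\mathsf{SW}-\mathsf{BS}.
$$

Equivalently, each market $m_s$ of each line faces a random price $P\in A\cup\{1\}$ with $\Pr[P\le t]=y_i(t,a_{-i},s)$. It contributes $\mathbb E[(P-c)F_s(P)]$ to the profit.

Condition (2) ranges over all combinations of labels, including those of probability zero. Hence the *envelope* $\bar y_i(a)=\max_s y_i(a,s)$ is a decoupled auction that ignores labels. Any decoupled auction that ignores labels, viewed as a function of $v$, is an ordinary auction with the same profit.

### 4.2 The Signal

Write each value uniquely as
$$
v_i=a_i+h^2(u_i+z_i),\qquad u_i\in\{0,\dots,K-1\},\quad z_i\in[0,1). \tag{3}
$$
Let $d_{i,1},\dots,d_{i,n}$ be the first $n$ base-$K$ digits of $z_i$. The mediator draws the labels and publishes $M=(M_1,\dots,M_n)$, where
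$$
M_j=s_j+\kappa_j \pmod K,\qquad \kappa_j=\sum_{k\ne j}d_{k,j}. \tag{4}
$$

The digit $u_i$ is deliberately unused. It makes the pattern of keys repeat $K$ times within a cell, so a price placed inside the cell can barely select among keys.

From now on, $o(1)$ denotes a term that vanishes as $K\to\infty$, uniformly over line segmentations, responses, auctions and costs in $[0,1]$.

**Lemma 5** (Decoupling). *Fix a line segmentation and use the signal (4). There is a map $x\mapsto y$ from responses **onto** decoupled auctions such that*
$$
\mathsf{SW}(x,c)=\mathsf{SW}(y,c)+o(1),\qquad \mathsf{BS}(x)=\mathsf{BS}(y)+o(1).
$$
*Moreover, $\mathbb E[\chi(v)x_i]=\mathbb E[\chi(v)y_i]+o(1)$ for each $i$ and each fixed bounded Borel function $\chi$.*

The lemma remains true if $M$ is replaced by a uniformly random message with probability $h$, since this changes each expectation by $O(h)$. So we may also require every posterior to have the same support as the prior.

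Together, Lemmas 3 and 5 let the mediator choose all buyers' virtual values at once.

**Definition 4** (Virtual Value Profiles). A *virtual value profile* is a Borel map $\varphi:V\to\mathbb R^n$ with $0\le\varphi_i(v)\le v_i$ such that, for all $i$ and $t\in[0,1)$ and almost every $v_{-i}$,
$$
\int_t^1(\varphi_i(v)-t)f(v)\,dv_i\ge0. \tag{5}
$$

**Proposition 1** (Designing Virtual Values). *Fix a virtual value profile $\varphi$. For each $K$ there is a line segmentation such that, under the signal (4), all responses $x$, auctions $\xi$ and costs $c$ satisfy*
$$
\mathsf{SS}(x,c)\le\mathbb E\sum_i(\varphi_i-c)x_i+o(1),\qquad
\Pi(c)\ge\mathbb E\sum_i(\varphi_i-c)\xi_i-o(1).
$$

## 5 Achievable Outcomes with Independent Buyers

We can now state the main result.

**Theorem 1** (The Surplus Triangle). *Suppose values are independent and have densities on $[0,1)$. For every $c\in[0,1]$, every point of $\mathcal T(c)$ is enforceable. Consequently, $\mathcal A(c)$ has closure $\mathcal T(c)$ and contains its interior.*

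Two vertices come from a statement about a Bayesian seller. In it, $\psi(v)$ is the cost up to which the mediator wants a sale at profile $v$.

**Theorem 2** (One Segmentation for All Costs). *Suppose values are independent and have densities on $[0,1)$. Let $\psi$ be Borel and nondecreasing in every coordinate, with $\psi^*\le\psi\le Y$. For each $\varepsilon>0$ there is a segmentation such that, for every $c\in[0,1]$ and every $c$-optimal response $x$:*

1. *$|\mathsf{SS}(x,c)-\mathbb E(\psi-c)^+|\le\varepsilon$;*
2. *$\mathbb E\sum_i(Y-v_i)x_i\le\varepsilon$;*
3. *$\mathsf{SW}(x,c)\ge\mathbb E[(Y-c)\mathbf 1\{\psi\ge c\}]-\varepsilon$.*

For $\psi=\psi^*$, Lemma 2 shows that no seller type gains more than $\varepsilon$. By part 2, no type wastes more than $\varepsilon$ by serving the wrong buyer.

The remaining vertex does not require independence.

**Proposition 2.** *For every density $f$ on $V$ and every $c\in[0,1]$, the pair $(\Pi^*(c),0)$ is enforceable.*

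*Proof of Theorem 1.* Apply Theorem 2 with $\psi=\min\{Y,\max\{\psi^*,c\}\}$. Then $(\psi-c)^+=(\psi^*-c)^+$, and $\psi\ge c$ exactly when $Y\ge c$. Since welfare never exceeds $W^*(c)$, the vertex $(\Pi^*(c),W^*(c)-\Pi^*(c))$ is enforceable.

Taking $\psi=Y$ gives the vertex $(W^*(c),0)$, and Proposition 2 gives the third. By Lemma 1, the whole triangle is enforceable and is the closure of $\mathcal A(c)$. Finally, a convex subset of the plane contains the interior of its closure. ∎

For symmetric buyers and standard distributions, Theorem 2 also reaches the Pareto frontier with a Bayesian seller.

**Theorem 3** (The Frontier with a Bayesian Seller). *Suppose values are i.i.d., with a continuous positive density on $[0,1)$ and a nondecreasing hazard rate. Write $r=r_1$. Suppose the cost has distribution function $G$, with a continuous positive density $g$ on $(0,1)$ and $G/g$ nondecreasing. For $\lambda\in[0,1]$, let*
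$$
\tau(c)=\min\Big\{r(c),\ c+(1-\lambda)\frac{G(c)}{g(c)}\Big\}.
$$
*The supremum of $\mathbb E_c[\mathsf{BS}+\lambda\,\mathsf{SS}]$ over segmentations and optimal responses equals*
$$
\int_0^1\Big(\mathbb E\big[(Y-c)\mathbf 1\{Y\ge\tau(c)\}\big]-(1-\lambda)\int_c^1\Pr[Y\ge\tau(c')]\,dc'\Big)\,dG(c). \tag{6}
$$
*It can be approached whichever optimal responses the seller chooses.*

The second term in $\tau$ is the virtual cost of Baron and Myerson (1982). The threshold $\tau$ does not depend on the number of buyers.

## 6 Correlation and Atoms

For an arbitrary joint density, virtual value profiles account for all efficient outcomes. Write $R_\varphi(\xi)=\mathbb E\sum_i\varphi_i\xi_i$.

**Theorem 4.** *Let $f$ be any density on $V$, and let $c=0$. For a number $R$, the following are equivalent.*

1. *The pair $(R,W^*(0)-R)$ is enforceable.*
2. *This pair lies in the closure of $\mathcal A(0)$.*
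3. *Some virtual value profile $\varphi$ satisfies $R=R_\varphi(e)\ge R_\varphi(\xi)$ for every auction $\xi$.*

*In particular, the closure of $\mathcal A(0)$ is $\mathcal T(0)$ if and only if condition 3 holds for $R=\Pi^*(0)$.*

Neither independence nor the existence of densities can be dropped from Theorem 1. For a finitely supported prior, an auction means a dominant-strategy, ex post individually rational mechanism with nonnegative payments on the product of the supports.

**Proposition 3.** *Let $n=2$ and $c=0$. The vertex $(\Pi^*(0),W^*(0)-\Pi^*(0))$ lies outside the closure of $\mathcal A(0)$ for (a) some correlated prior with a density, and (b) some independent prior with finite support.*

The obstruction in (b) is fragile. By Theorem 1, adding arbitrarily small independent uniform noise to the values restores the whole triangle in the closure.

## References

- Alijani, R., S. Banerjee, K. Munagala and K. Wang (2022). The limits of an information intermediary in auction design. *ACM EC*. arXiv:2009.11841.
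- Babichenko, Y., I. Talgam-Cohen, H. Xu and K. Zabarnyi (2022). Multi-channel Bayesian persuasion. *ITCS*.
- Baron, D. and R. Myerson (1982). Regulating a monopolist with unknown costs. *Econometrica* 50.
- Bergemann, D., B. Brooks and S. Morris (2015). The limits of price discrimination. *American Economic Review* 105.
- Bergemann, D., T. Heumann and M. C. Wang (2026). Screening and segmenting: A consumer surplus perspective. arXiv:2401.12366.
- Crémer, J. and R. McLean (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica* 56.
- Deng, Y., Y. Li, W. Tang and H. Zhang (2026). The limits of price discrimination with a Bayesian seller. arXiv:2607.12615.
- Dobzinski, S., H. Fu and R. Kleinberg (2011). Optimal auctions with correlated bidders are easy. *STOC*.
- Krähmer, D. (2020). Information disclosure and full surplus extraction in mechanism design. *Journal of Economic Theory* 187.
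- Kuwahara, K. and S. Mikami (2026). Privacy-preserving disclosure and welfare. arXiv:2611.32072.
- Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research* 6.
- Papadimitriou, C. and G. Pierrakos (2011). On optimal single-item auctions. *STOC*.
- *Public vs private communication in Bayesian games*. Preprint, arXiv:2612.43542.

## A Missing Proofs in Section 2

*Proof of Lemma 1.* By Fubini's theorem, the profit of an auction $\xi$ in segment $M$ is
$$
\sum_i\int_V\xi_i(v)\Big[(v_i-c)f_M(v)-\int_{v_i}^1f_M(t,v_{-i})\,dt\Big]dv.
$$
This functional is weak-$*$ continuous on $L^\infty$. Let $\xi$ be a weak-$*$ limit point of a maximizing sequence. Define $\tilde\xi_i(v)$ as the lower limit, as $k\to\infty$, of the average of $\xi_i$ over $v+[0,1/k]^n$.

These averages inherit monotonicity and feasibility from the sequence, so $\tilde\xi$ is an auction. By Lebesgue's differentiation theorem, $\tilde\xi=\xi$ almost everywhere. Hence $\tilde\xi$ is optimal.

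The seller can ignore the signal, utilities are nonnegative, and welfare is at most $W^*(c)$. Thus $\mathcal A(c)\subseteq\mathcal T(c)$.

For convexity, choose between two segmentations by a publicly announced coin. A response is optimal exactly when it is optimal in both branches, and its outcome is the corresponding average. ∎

*Proof of Lemma 2.* Drop the index $i$. Let $F(p)=\Pr[v\ge p]$ and $\pi(c)=\max_p(p-c)F(p)$.

We have $r(c)\ge c$, because $r(c)=1$ when $\pi(c)=0$. For $c<c'$, adding the two optimality inequalities gives $F(r(c'))\le F(r(c))$. If $r(c')<r(c)$, the two tails would be equal, and $r(c)$ would be a larger maximizer for $c'$. So $r$ is nondecreasing. Also, $\rho$ is nondecreasing and $0\le\rho(t)\le t$.

The function $\pi$ is convex and Lipschitz, has subgradient $-F(r(c))$, and vanishes at $1$. Therefore
$$
\pi(c)=\int_c^1F(r(c'))\,dc'=\mathbb E(\rho(v)-c)^+.
$$
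For $k=\rho(t)$ this gives
$$
\mathbb E[(\rho(v)-k)\mathbf 1\{v\ge t\}]=\pi(k)\ge(t-k)F(t),
$$
which is the claimed inequality. It says that price $t$ raises revenue at most $\mathbb E[\rho(v)\mathbf 1\{v\ge t\}]$. By independence, $\Pi^*(c)\le\mathbb E(\psi^*-c)^+$.

For equality, sell to the buyer with the largest $\rho_i(v_i)$ if it exceeds $c$, breaking ties by least index. Given the other values, a buyer wins on a set $\{\rho>k\}$ with $0\le k<1$, or on a set $\{\rho\ge k\}$ with $0<k<1$. His price $p$ is the infimum of this set, or $1$ if it is empty.

This price is a one-sided limit of $r$ at $k$, so it is optimal for cost $k$. Hence $(p-k)F(p)=\pi(k)=\mathbb E[(\rho(v)-k)\mathbf 1\{v\ge p\}]$, and the revenue bound is attained. ∎

## B Missing Proofs in Section 3

*Proof of Lemma 3.* Process the points $t\in A$ from the top down. Before step $t$, the restriction of $m$ to points above $t$ is a sum of nonzero markets. Each satisfies the covering inequality and (1) above $t$. Define their *slacks*
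$$
\sigma_s=\sum_{a>t}(\varphi(a)-t)m_s(a).
$$
These are positive, by the covering inequality at $t+h$. There are three cases.

- If $m(t)=0$, do nothing.
- If $m(t)>0$ and $\varphi(t)\ge t$, create a new market consisting of the mass $m(t)$ at $t$. Both conditions hold, since $0\le\varphi(t)-t\le h$.
- Otherwise, let $\delta=(t-\varphi(t))m(t)$. Since $\varphi$ covers $m$, we have $0<\delta\le\sum_s\sigma_s$. Select markets with total slack exactly $\delta$, splitting at most one market into two proportional parts. Give each selected market the mass $\sigma_s/(t-\varphi(t))$ at $t$. These masses add up to $m(t)$, and they make the left side of (1) zero.

A market that receives no mass at $t$ satisfies the covering inequality there, because its slack is positive. The conditions above $t$ are unaffected. Each step adds at most one market. ∎

*Proof of Lemma 4.* Put each support point $a\le b$ in a market of its own. For the remaining mass, take the market with the same support whose tail is $1/(p-b)$ at each support point $p$. Subtract its largest feasible multiple, and repeat.

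Each round removes a support point, so there are at most $K$ markets in total. Within each market, all support prices are equally profitable at cost $b$. Raising a price to the next support point does not reduce profit. This proves part 1.

For part 2, consider the support points of $m$ that are at least $t$ and greater than $b$. If there are none, both sides vanish. Otherwise, let $p^*$ be one that survives for the most rounds.

Each $m_s$ either contains $p^*$ or contains none of these points. In both cases, $p^*$ attains $\max_{p\ge t}(p-b)^+F_s(p)$. So the left side equals $(p^*-b)F(p^*)$, which is at most the right side. The reverse inequality holds because $F=\sum_sF_s$. ∎

## C Missing Proofs in Section 4

For an integrable function $q$ on $V$, let $\langle q\rangle$ be the function equal on each cell to the Lebesgue average of $q$ over that cell. Then
$$
\|q-\langle q\rangle\|_1\to0\qquad\text{as }K\to\infty. \tag{7}
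$$
This is clear for uniformly continuous $q$. It extends to all of $L^1$ because averaging is a contraction.

*Proof of Lemma 5.* Fix any $a\in A^n$ and $s\in\mathbb Z_K^n$, whether or not they have positive probability. Let $\mathbb E_0$ denote expectation when all $u_i$ and $z_i$ are independent and uniform, and $v$ and $M$ are given by (3) and (4).

**What the other reports reveal.** Condition on $z_{-i}$. Then $M_i=s_i+\kappa_i$ is determined. Each $M_j$ with $j\ne i$ contains its own uniform digit $d_{i,j}$, so these coordinates are independent and uniform. Consequently, the law of $(M,v_{-i})$ depends on $(a,s)$ only through $(a_{-i},s_i)$. Also, $u_i$ is independent of $(M,v_{-i})$.

**The map.** Given a response $x$, define
$$
y_i(a,s_i)=\mathbb E_0\big[x_i^M(a_i+h^2u_i,\ v_{-i})\big].
$$
By the previous paragraph, this does not depend on $s_{-i}$ and is nondecreasing in $a_i$. Since $a_i+h^2u_i\le v_i$,
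$$
\sum_iy_i(a,s_i)\le\mathbb E_0\sum_ix_i^M(v)\le1.
$$
Thus $y$ is a decoupled auction.

**The map is onto.** Given a decoupled auction $y$, put $x_i^M(v)=y_i(a(v),M_i-\kappa_i)$. This is monotone in $v_i$, because $\kappa_i$ depends only on $v_{-i}$. It is feasible by (2), and its image is $y$.

**Allocations.** Use the convention $x_i^M(1,v_{-i})=1$. Averaging over $u_i$ gives a telescoping sum, so
$$
\mathbb E_0\big[x_i^M(a_i+h^2(u_i+1),v_{-i})-x_i^M(a_i+h^2u_i,v_{-i})\big]\le h.
$$
By monotonicity, both
$$
\mathbb E_0[x_i^M(v)]\qquad\text{and}\qquad\frac1h\int_{a_i}^{a_i+h}\mathbb E_0[x_i^M(t,v_{-i})]\,dt \tag{8}
$$
therefore lie between $y_i(a,s_i)$ and $y_i(a,s_i)+h$.

**Utilities.** The law of $(M,v_{-i})$ does not depend on $a_i$. So the bound on the second quantity in (8) applies to every cell below $a_i$. The interval $[a_i,v_i]$ contributes at most $h$ to the utility. Hence
$$
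0\le\mathbb E_0\int_0^{v_i}x_i^M(t,v_{-i})\,dt-h\sum_{t<a_i}y_i(t,a_{-i},s_i)\le2h. \tag{9}
$$

**Returning to the prior.** Let $Z(v,M)\in[0,1]$ be Borel, and let $\tilde Z(v)$ be its average over the mediator's draw of labels. Then $\mathbb E[\chi Z]=\int\chi f\tilde Z$. The label probabilities depend on $v$ only through $a$, so
$$
\int\langle\chi f\rangle\tilde Z=\mathbb E[\chi\cdot\mathbb E_0Z],
$$
where $\mathbb E_0Z$ is a function of $(a,s)$. By (7), the two integrals differ by $o(1)$, uniformly in $Z$.

Taking $Z=x_i$ and using (8) proves the last claim of the lemma. The cases $\chi=v_i$ and $\chi=1$, together with $|v_i-a_i|\le h$, give the claim about welfare. Taking $Z$ to be buyer $i$'s utility and using (9) gives the claim about buyer surplus. ∎

*Proof of Proposition 1.* Let $\hat\varphi_i(a)=\mathbb E[\varphi_i\mid a]$, with value $0$ on cells of probability zero. Then $\hat\varphi_i(a)\le a_i+h$. Integrating (5) over the cell of $a_{-i}$ shows that $\hat\varphi_i(\cdot,a_{-i})$ covers the market of the line $(i,a_{-i})$. Segment every line by Lemma 3.

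**Upper bound.** Each $m_s$ is covered, so every price $P$ satisfies
$$
(P-c)F_s(P)\le\sum_{t\ge P}(\hat\varphi_i(t,a_{-i})-c)\,m_s(t).
$$
Averaging over prices and summing over labels and lines gives
$$
\mathsf{SS}(y,c)\le\mathbb E\sum_i(\hat\varphi_i-c)y_i=\mathbb E\sum_i(\varphi_i-c)y_i
$$
for every decoupled auction $y$. Lemma 5 transfers this bound to responses.

**Lower bound.** Given an auction $\xi$, the functions $\langle\xi_i\rangle$ form a decoupled auction that ignores labels. In each market $m_s$, raise each price to the first support point at or above it, or to $1$ if there is none.

The result $y$ is a decoupled auction, and $y_i=\langle\xi_i\rangle$ with probability one. By (1),
$$
\mathsf{SS}(y,c)\ge\mathbb E\sum_i(\varphi_i-c)\langle\xi_i\rangle-h.
$$
For $\chi\in\{\varphi_i,1\}$, (7) gives $\mathbb E[\chi\langle\xi_i\rangle]=\int\langle\chi f\rangle\xi_i=\mathbb E[\chi\xi_i]+o(1)$. By Lemma 5, $y$ is the image of a response with the same profit up to $o(1)$. ∎

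## D Missing Proofs in Section 5

*Proof of Theorem 2.* We tilt the virtual values slightly toward the true values, so that the seller has a strict reason to allocate efficiently. Fix $\eta\in(0,1)$ and set
$$
\varphi_i=(1-\eta)\min\{\psi,v_i\}+\eta v_i,\qquad\psi_\eta=(1-\eta)\psi+\eta Y.
$$
Since $\rho_i(v_i)\le\varphi_i\le v_i$, Lemma 2 and independence show that $\varphi$ is a virtual value profile. Moreover, $\psi_\eta-\varphi_i\ge\eta(Y-v_i)$, and $\varphi_i=\psi_\eta$ for the highest buyer.

Use the segmentation of Proposition 1. Let $x$ be $c$-optimal, and define
$$
\Delta=(\psi_\eta-c)^+-\sum_i(\varphi_i-c)x_i.
$$
Because $\sum_ix_i\le1$,
$$
\Delta\ge\sum_i\big(\max\{\psi_\eta,c\}-\varphi_i\big)x_i\ge\eta\sum_i(Y-v_i)x_i\ge0. \tag{10}
$$
The rule $\xi=e\cdot\mathbf 1\{\psi_\eta\ge c\}$ is an auction, since $\psi_\eta$ is monotone. Applying Proposition 1 to $\xi$ and $x$ gives
$$
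\mathbb E(\psi_\eta-c)^+-o(1)\le\mathsf{SS}(x,c)\le\mathbb E(\psi_\eta-c)^+-\mathbb E\Delta+o(1).
$$
Hence $\mathbb E\Delta=o(1)$, and the error in part 1 is at most $\eta+o(1)$. By (10), the quantity in part 2 is at most $\mathbb E\Delta/\eta$.

For part 3, we claim that
$$
\Delta\ge\eta\Big[(Y-c)\mathbf 1\{\psi\ge c\}-\sum_i(v_i-c)x_i\Big]. \tag{11}
$$
If $\psi<c$, the first inequality in (10) gives $\Delta\ge\sum_i(c-v_i)^+x_i$, which implies (11). If $\psi\ge c$, then $\Delta$ equals the right side of (11) plus
$$
(1-\eta)\Big[(\psi-c)-\sum_i(\min\{\psi,v_i\}-c)x_i\Big],
$$
and this term is nonnegative.

So the shortfall in part 3 is also at most $\mathbb E\Delta/\eta$. All estimates are uniform in $c$ and $x$. Choose $\eta<\varepsilon/2$, and then choose $K$ large. ∎

*Proof of Proposition 2.* Fix $\eta\in(0,1)$ and let $b=c-\eta$. Segment every line by Lemma 4, and use the signal (4). Let $y$ be any decoupled auction.

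**The seller gains at most $\eta$.** On each line, generate all prices from one uniform $\theta\in(0,1)$ by
$$
P_s=\min\{t:y_i(t,a_{-i},s)\ge\theta\},
$$
with $P_s=1$ if the set is empty. The envelope $\bar y$ charges $\bar P=\min_sP_s$. By part 2 of Lemma 4, some price $P'\in A\cup\{1\}$ with $P'\ge\bar P$ satisfies
$$
\sum_s(P_s-b)F_s(P_s)\le(P'-b)F(P').
$$
The prices $P'$ define a decoupled auction $y'\le\bar y$ that ignores labels. Therefore
$$
\mathsf{SS}(y,c)\le\mathsf{SS}(y,b)\le\mathsf{SS}(y',b)\le\mathsf{SS}(y',c)+\eta\le\Pi^*(c)+\eta.
$$

**Leaving surplus to buyers is costly.** Consider a market $m_s$ with top point $\bar t$, and a price $P<\bar t$. Put
$$
\alpha=(\bar t-b)F_s(\bar t)-(P-b)F_s(P),\qquad\beta=F_s(P)-F_s(\bar t).
$$
Both are nonnegative, the first by part 1 of Lemma 4. Raising $P$ to $\bar t$ increases the profit at cost $c$ by $\alpha+\eta\beta$. The buyer surplus at price $P$ is at most
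$$
(\bar t-P)F_s(P)=\alpha+(\bar t-b)\beta\le\frac2\eta(\alpha+\eta\beta).
$$
Prices $P\ge\bar t$ leave no buyer surplus. So raising all lower prices to the top points gives a decoupled auction whose profit exceeds that of $y$ by at least $(\eta/2)\mathsf{BS}(y)$.

**Conclusion.** By Lemma 5, the image of a $c$-optimal response $x$ is optimal among decoupled auctions up to $o(1)$. Thus, for fixed $\eta$,
$$
\mathsf{BS}(x)=o(1),\qquad\Pi^*(c)\le\mathsf{SS}(x,c)\le\Pi^*(c)+\eta+o(1).
$$
Choose $\eta$ small, and then $K$ large. ∎

*Proof of Theorem 3.* Let $H$ be the inverse hazard rate of a buyer's value. It is continuous, positive and nonincreasing. It tends to $0$ at $1$, since a bounded hazard rate would leave mass above $1$.

Hence $r(c)$ is the unique solution of $r-H(r)=c$. So $r$ is continuous and increasing, and $r(c)-c$ is nonincreasing. It follows that $\tau$ is continuous and increasing on $(0,1)$, with $c\le\tau(c)\le r(c)$.

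**Attainment.** Let $\psi=\operatorname{Leb}\{c\in(0,1):\tau(c)\le Y\}$. This function is monotone and lies between $\psi^*$ and $Y$. For $c\in(0,1)$, we have $\psi\ge c$ exactly when $Y\ge\tau(c)$, and
$$
\mathbb E(\psi-c)^+=\int_c^1\Pr[Y\ge\tau(c')]\,dc'.
$$
Since $\mathsf{BS}+\lambda\mathsf{SS}=\mathsf{SW}-(1-\lambda)\mathsf{SS}$, Theorem 2 guarantees the value (6) up to $2\varepsilon$.

**Upper bound.** Fix any segmentation and optimal responses. Let $W(c)$ and $Q(c)$ be the welfare and the probability of sale for type $c$. The function $\Pi$ is convex and Lipschitz, has subgradient $-Q(c)$, and vanishes at $1$. So $\Pi(c)=\int_c^1Q$. Define
$$
\Lambda(c)=G(c)\Big[(1-\lambda)-(r(c)-c)\frac{g(c)}{G(c)}\Big]^+.
$$
This function is bounded, continuous and nondecreasing, with $\Lambda(0+)=0$. It satisfies $(1-\lambda)G-\Lambda=(\tau-c)g$. By Fubini's theorem,
$$
\int\big[W-(1-\lambda)\Pi\big]\,dG=\int\big[W(c)-(\tau(c)-c)Q(c)\big]\,dG(c)-\int\Pi\,d\Lambda. \tag{12}
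$$
The bracket on the right equals $\mathbb E\sum_i(v_i-\tau(c))x_i$, which is at most $\mathbb E(Y-\tau(c))^+$. Also $\Pi\ge\Pi^*$. So the objective is at most
$$
\int\mathbb E(Y-\tau(c))^+\,dG(c)-\int\Pi^*\,d\Lambda. \tag{13}
$$

Identity (12) also holds for the functions $Q(c)=\Pr[Y\ge\tau(c)]$, $W(c)=\mathbb E[(Y-c)\mathbf 1\{Y\ge\tau(c)\}]$ and $\Pi(c)=\int_c^1Q$. Its left side is then (6), and the bracket on the right equals $\mathbb E(Y-\tau(c))^+$.

If $\Lambda(c)>0$, then $\tau=r$ on $[c,1)$, so $\Pi(c)=\Pi^*(c)$ by Lemma 2. The measure $d\Lambda$ is concentrated on $\{\Lambda>0\}$. Hence (6) equals (13). ∎

## E Missing Proofs in Section 6

Throughout this appendix the cost is $0$, and we omit it from the notation.

*Proof of Theorem 4.* Condition 1 clearly implies condition 2.

**Condition 3 implies condition 1.** For $\eta\in(0,1)$, the map $(1-\eta)\varphi+\eta v$ is a virtual value profile. Apply Proposition 1 to it. Let $x$ be an optimal response and $y$ its image. Since $\varphi\ge0$ and the envelope $\bar y$ is an auction, Lemma 5 gives
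$$
\mathbb E\sum_i\varphi_ix_i\le R_\varphi(\bar y)+o(1)\le R+o(1).
$$
Proposition 1 with $\xi=e$ now yields
$$
(1-\eta)R+\eta W^*-o(1)\le\mathsf{SS}(x)\le(1-\eta)R+\eta\,\mathsf{SW}(x)+o(1).
$$
As $\mathsf{SW}(x)\le W^*$, it follows that $\mathsf{SW}(x)\to W^*$ and $\mathsf{SS}(x)\to(1-\eta)R+\eta W^*$, uniformly over optimal responses. Take $\eta$ small.

**Condition 2 implies condition 3.** Fix a segmentation and an optimal response $x$. For each $i$ and almost every $v_{-i}$, define
$$
F_M(p)=\int_p^1f_M(t,v_{-i})\,dt,\qquad T(t)=\sum_M\max_{p\in[t,1]}pF_M(p).
$$
The function $T$ is nonincreasing, and $T(1)=0$. For $t\le p\le t'$ we have
$$
pF_M(p)-t'F_M(t')\le p\big(F_M(p)-F_M(t')\big)\le\int_t^{t'}v_if_M(v)\,dv_i. \tag{14}
$$
Thus $T(t)-T(t')\le\int_t^{t'}v_if\,dv_i$. Differentiating gives a Borel function $\varphi_i$ with $0\le\varphi_i\le v_i$ and $T(t)=\int_t^1\varphi_if\,dv_i$. Condition (5) holds because $T(t)\ge t\sum_MF_M(t)$.

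Take any auction $\xi$. In each segment, raise each of its prices to the least revenue-maximizing price at or above it. This gives a response with revenue $R_\varphi(\xi)$, so $R_\varphi(\xi)\le\mathsf{SS}(x)$.

Next, replace each price $P$ that $x$ offers buyer $i$ by $\max\{P,\max_{j\ne i}v_j\}$. By the definition of $T$, the new revenue is at most $R_\varphi(e)$. By the first inequality in (14), the revenue lost is at most the probability $\omega$ that $x$ sells to a buyer other than the highest. Hence
$$
R_\varphi(\xi)\le\mathsf{SS}(x)\le R_\varphi(e)+\omega\qquad\text{for every auction }\xi. \tag{15}
$$

Now take a sequence of outcomes converging to $(R,W^*-R)$. For each $\zeta>0$,
$$
\omega\le\Pr[\text{the two highest values are within }\zeta]+\frac{W^*-\mathsf{SW}(x)}{\zeta}.
$$
Ties have probability zero, so $\omega\to0$.

Pass to a weak-$*$ convergent subsequence of the profiles $\varphi$. The bounds $0\le\varphi_i\le v_i$ survive in the limit. So does (5), as one sees by integrating it against bounded nonnegative functions of $v_{-i}$. By (15), the limit satisfies $R_\varphi(\xi)\le R\le R_\varphi(e)$ for every $\xi$, which is condition 3.

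**The last claim.** The profile $\varphi=v$ satisfies condition 3 with $R=W^*$. Proposition 2 supplies the vertex $(\Pi^*,0)$. By convexity, the closure is the triangle exactly when it contains the remaining vertex. ∎

*Proof of Proposition 3.* Both examples can be rescaled to fit in $[0,1)^2$.

**(a) Correlation.** Let $C_{jk}=[j,j+0.1]\times[k,k+0.1]$. The prior is uniform on $C_{12}\cup C_{14}\cup C_{21}\cup C_{41}$.

We first bound $\Pi^*$. Fix an auction, and let $q^i_{jk}$ be the Lebesgue average of buyer $i$'s allocation over $C_{jk}$. On $C_{12}\cup C_{14}$, a price of at most $2.1$ for buyer 2 raises at most $1.05$ and sells throughout $C_{14}$. A higher price sells only on $C_{14}$. So buyer 2 pays at most $1.1\,q^2_{14}$ in expectation on these two squares.

Buyer 1 pays at most $1.1\,q^1_{14}$ on $C_{14}$. These two amounts total at most $1.1$, and so do their mirror images.

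The remaining payments are those of buyer 1 on $C_{12}$ and buyer 2 on $C_{21}$. By monotonicity, $q^1_{12}+q^2_{21}\le q^1_{22}+q^2_{22}\le1$. So they total at most $1.1/4$, and $\Pi^*\le2.475$.

Now fix any segmentation and optimal response. Let $R_i$ be the expected payment of buyer $i$ on the squares where he is the higher buyer. Let $R_0$ be the expected payment of the lower buyer. In every segment, the seller could instead use the following auction.

- If $v_2<2$, keep buyer 1's allocation and payment.
- If $2\le v_2<4$, offer buyer 1 the price $1$.
- If $v_2\ge4$, sell to buyer 2 at price $4$.

This earns $R_1+5/4$ in total, so optimality gives $R_2+R_0\ge5/4$. By symmetry, $R_1+R_0\ge5/4$. Hence $\mathsf{SS}\ge5/2-R_0$.

A sale to the lower buyer raises at most $1.1$ and wastes at least $0.9$. Therefore
$$
\mathsf{SS}\ge\tfrac52-\tfrac{11}9(W^*-\mathsf{SW}).
$$
Since $\Pi^*<5/2$, the vertex cannot be approached.

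**(b) Atoms.** Buyer 1 has values $3,4,6$ with probabilities $\frac14,\frac14,\frac12$. Independently, buyer 2 has values $1,2$ with equal probabilities.

Consider the pairs consisting of a distribution on the six profiles and the outcome of an optimal auction for it. They form a compact set, so their convex hull is compact. The set $\mathcal A(0)$ is the slice of this hull at the prior, and is therefore closed. It suffices to show that the vertex is not attained.

The discrete virtual values are $(0,0,6)$ and $(0,2)$. So the following auction $\xi$ is optimal, with revenue $7/2$: offer buyer 1 the price $6$ and, if he declines, offer buyer 2 the price $2$. Each of the following changes to $\xi$, made alone, preserves its revenue.

- When $v_2=1$, lower buyer 1's price to $4$, or to $3$.
- When $v_1=3$, lower buyer 2's price to $1$.
- When $v_1=4$, lower buyer 2's price to $1$.

Suppose a segmentation holds the seller to $7/2$. Then all these auctions are optimal in every segment. Let $m_{jk}$ be a segment's mass on the profile $(j,k)$. Equating their revenues gives
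$$
m_{31}=m_{41}=m_{32}=m_{42}=:\gamma,\qquad m_{61}=2\gamma.
$$
Take a segment with $\gamma>0$, and write $\alpha=m_{62}$. There $\xi$ earns $16\gamma+6\alpha$, while always selling to buyer 1 at price $3$ earns $18\gamma+3\alpha$. Optimality of $\xi$ forces $\alpha>0$.

An auction that is efficient in this segment serves buyer 1 at $(3,1)$ and $(3,2)$. So it earns at most $18\gamma+3\alpha$.

The seller can do better. When $v_2=1$, she charges buyer 1 the price $3$. When $v_2=2$, she offers buyer 1 the price $4$ and, if he declines, sells to buyer 2 at price $2$. This earns $18\gamma+4\alpha$. Thus no efficient auction is optimal in this segment, and the vertex is not attained. ∎
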